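# Coordinate Descent with Masked Reads Matches the Serial Greedy Bound Õ(K) for Delays up to K^{2/3} on Unconstrained Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy coordinate descent evaluates one full gradient and changes one coordinate per iteration. For a convex function with coordinate smoothness $L$, it needs $O(K)$ iterations to reach accuracy $\varepsilon$, where $K=LR^2/\varepsilon$ and $R$ is an $\ell_1$ radius. We ask how much this count must grow when every gradient arrives $T$ iterations late.

We allow a worker to choose which recent updates to omit from its read, and call this a masked read. For unconstrained problems, we give a randomized method that needs $\tilde O(K+TK^{1/3})$ iterations, including idle ones. It makes no assumption on the coupling between coordinates, and the dimension $N$ enters only through logarithms. When $N\ge K+TK^{2/3}$, every method in this model needs $\Omega(K+TK^{1/3})$ iterations. Thus, in high dimension and up to logarithms, linear speedup extends exactly to $T=K^{2/3}$. For box constraints we prove the weaker bound $\tilde O(K+(T+N)K^{1/3})$, allowing infeasible intermediate points.

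## 1 Introduction

On a machine with many cores, a gradient is out of date by the time it has been computed. Greedy coordinate descent is especially exposed to this. Workers that see the same residual tend to select similar coordinates and correct the same error several times.

You et al. [1] introduced Asy-GCD, in which each of $n$ workers selects greedily within its own block. Their analysis assumes that the delay $T$ satisfies
$$T(T+1)\le \frac{\sqrt n\,L_{\max}}{4\mathrm eL_{\rm res}},$$
where $L_{\rm res}$ measures the coupling between coordinates. The ratio $L_{\rm res}/L_{\max}$ can be as large as $\sqrt N$. In that case the condition permits no delay at all.

We study the question behind their work: how many workers can a single-coordinate method use while keeping the iteration bound of serial greedy descent?

Our starting point is the read model of [1], in which a worker sees the current iterate with a subset of recent updates missing. There, the missing updates are an error to be bounded. We use them as a source of randomness. After $m$ small writes, omitting a random subset gives a fresh perturbation in $m$ coordinates, and each further perturbation costs no write. This supports randomized smoothing while the iterate changes in at most one coordinate per iteration.

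Our contributions are as follows.

- For unconstrained convex problems, a method with masked reads needs $\tilde O(K+TK^{1/3})$ iterations (Theorem 1).
- For closed convex constraints, including boxes, a variant needs $\tilde O(K+(T+N)K^{1/3})$ iterations (Theorem 2). Both methods converge linearly after restarting if the objective has quadratic growth (Corollary 1).
- The unconstrained bound is optimal up to logarithms when $N\ge K+TK^{2/3}$ (Theorem 3).

The main new tool is a sampling lemma (Lemma 4). It controls the weighted norms of all relevant gradients through one small random pool of coordinates, although both the gradients and the weights depend on that pool.

**Scope.** These results concern a new method, not Asy-GCD itself. The method chooses its masks and waits for outstanding gradients between rounds. We count this waiting, but not the arithmetic used to combine gradients. The logarithmic factors are large, and we make no claim about practical speed.

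**Notation.** We write $e_i$ for the $i$th unit vector, $L$ for $L_{\max}$, and $a_+=\max\{a,0\}$. The symbol $O$ hides absolute constants. The symbol $\tilde O$ also hides powers of $\log(2NK)$.

## 2 Related Work

**Greedy coordinate descent.** Serial rates in the $\ell_1$ norm appear in [2, 3, 4]. The bound $O(LR^2/\varepsilon)$ holds when $R$ is the $\ell_1$ radius of the initial sublevel set. Our $R$ need only bound the initial distance to a solution. Parallel greedy selection was studied in [5] and [1].

We do not use the rate stated in [1]. The display after their equation (19) replaces $1/N$ by $1/n$ in front of a negative quantity. Indeed, $\|x\|_2^2/2$ cannot be halved from the all-ones vector in fewer than $N/2$ updates.

**Asynchronous stochastic coordinate descent.** Liu and Wright [6] obtain linear speedup for delays up to order $N^{1/4}$ on weakly coupled problems. Cheung, Cole and Tao [7] raise this to order $\sqrt N$, again divided by a coupling ratio, and show that this is tight for their algorithm. These methods use one partial derivative per iteration, so their serial baseline differs from ours.

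**Parallel convex optimization.** Our method builds on randomized smoothing [8, 9] and acceleration with a ball oracle [10]. The closest work is ReSQue [11], which reweights Gaussian samples to solve a ball subproblem with one batch of queries. Our local solver adapts this idea to random signs. Our damping of momentum follows [12], and ball acceleration in $\ell_1$ geometry appears in [13].

The parallel methods in [8, 9, 11] perturb all coordinates, and their round bounds grow polynomially with $N$. Recent $\varepsilon^{-1/3}$ bounds over the $\ell_1$ ball [14, 15] assume Euclidean smoothness, whose constant can be $NL$.

We also use composite dual averaging [16] and Maurey-type random sparsification, as in [17]. Sampling under doubling weights recalls Clarkson's method [18]. Deriving a covering bound from an iteration bound is an idea used by Zhang [19].

**A conflicting lower bound.** Table 1 of Diakonikolas and Guzmán [20] lists $\tilde\Omega(\varepsilon^{-2/5})$ parallel rounds for smooth optimization in $\ell_1$. Theorem 1 is incompatible with that entry, because for large $T$ our method uses $\tilde O(\varepsilon^{-1/3})$ batches.

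Their entry is obtained by transferring an $\ell_\infty$ instance. By our accounting, $M$ rounds use an instance of dimension about $M^3$ and accuracy $1/M$, and the transfer shrinks its radius to $M^{-3/2}$. For smooth functions, accuracy scales with the square of the radius, which gives $\varepsilon\approx M^{-4}$. Scaling by the first power gives exactly the listed exponent. We suspect that this explains the discrepancy. None of our proofs depends on this diagnosis.

## 3 Coordinate Descent with Masked Reads

We consider $\min_{x\in\Omega}f(x)$, with starting point $x_0\in\Omega$ and optimal value $f^*$.

**Assumption 1.** The function $f:\mathbb R^N\to\mathbb R$ is convex and differentiable, and
$$f(x+te_i)\le f(x)+t\nabla_if(x)+\tfrac L2t^2\qquad\text{for all }x,t,i.\tag{1}$$
Some solution $x^*$ satisfies $\|x^*-x_0\|_1\le R$. The numbers $L,R,\varepsilon$ are known, and $K:=LR^2/\varepsilon\ge1$.

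### 3.1 The model

A *method with delay $T\ge1$ and window $W$* may do two things at iteration $k$.

1. It may choose a set $J(k)$ of indices among the previous $W$ iterations, and request the value and gradient of $f$ at
$$\hat x_k=x_k-\sum_{j\in J(k)}(x_{j+1}-x_j).$$
2. It may change one coordinate of $x_k$ to obtain $x_{k+1}$.

Its choices may depend on $T$, on random bits, and on the answers to requests made at iterations up to $k-T$. It may keep auxiliary vectors. Its output is the last iterate, and idle iterations count toward its cost.

If $T$ workers each take unit time to evaluate a gradient, then $k$ iterations take time about $k/T$. An iteration bound of $\tilde O(K)$ therefore means linear speedup over the serial greedy bound, up to logarithms.

### 3.2 The algorithm

Translate and rescale so that $x_0=0$ and $L=R=1$. Then $\varepsilon=1/K$. We describe the method for $\varphi=f+h$, where $h$ is a known finite convex function and $x^*$ minimizes $\varphi$. In the unconstrained case $h=0$.

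The method runs in stages. A stage receives a point of gap at most $\Delta\in[1/(100K),1/2]$ and tries to halve that gap. Let $C_0$ be a sufficiently large absolute constant, and set
$$\Lambda=\lceil C_0\ln(2NK)\rceil,\quad \theta=\frac{\min\{\Delta^{1/3},T\Delta\}}{\Lambda^2},\quad P=\Big\lceil\frac\Lambda\theta\Big\rceil,\quad n=\Big\lceil\frac{\Lambda^5\theta}{\Delta}\Big\rceil .$$
From here on, $n$ is a sample size.

A stage keeps auxiliary vectors $x,z$, positive weights $w$, and a *pool* $S=(i_1,i_2,\dots)$ of coordinates, with repetitions allowed. There are two variants.

- **Sparse variant.** Here $h=0$ and $\nu=n$. Whenever $w_i$ increases by $u$, including at initialization, we append an independent $\mathrm{Poisson}(\nu u)$ number of copies of $i$ to $S$. The map $\operatorname{Round}$ rounds each coordinate, independently and without bias, to a neighboring multiple of $\eta=\Delta/\Lambda^5$.
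- **Dense variant.** Here $\nu=N\lceil n/N\rceil$. We append exactly $\nu u$ copies, and $\operatorname{Round}$ is the identity. The number $\nu u$ is an integer because each $Nw_i$ will be a power of two.

The remaining parameters are
$$m=\Lambda^2\nu,\qquad s=\frac{\Lambda\theta^{3/2}}{\sqrt\nu},\qquad \rho=4\Lambda\theta^2,\qquad r=2\Lambda^2\theta^{3/2}.$$
Write $Ub=\sum_jb_je_{i_j}$ and $g_S=(g_{i_j})_j$. The set of local moves and its support function are
$$\mathcal A=\{Ub+d:\ \|b\|_2\le s,\ \|d\|_1\le\rho\},\qquad \Gamma(g)=s\|g_S\|_2+\rho\|g\|_\infty .$$
The second term of $\Gamma$ is the first-order gain of a greedy coordinate step of length $\rho$.

**Algorithm 1 (one stage).** Start with $x=x_{\rm in}$, $z=0$ and $w_i=1/N$. Draw the pool and reset the shared iterate to zero. Repeat the following round $P$ times.

1. Put $c^\circ=(1-\theta)x+\theta z$ and $c=\operatorname{Round}(c^\circ)$. Replace $x$ by $x+(c-c^\circ)/(1-\theta)$, so that $c=(1-\theta)x+\theta z$. Record $x$, and write $c$ into the shared iterate.
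2. Call Algorithm 2 at $c$ to obtain $p,g',g$.
3. Put $\alpha=\theta\Delta/(\theta\Delta+\Gamma(g'))$, and replace $x$ by $(1-\alpha)x+\alpha p$.
4. Put $v=\alpha\theta\Lambda g/\Delta$, and clip its entries to $[-\frac12,\frac12]$ to obtain $\hat v$. For every $i$, replace $z_i$ by $z_i-w_i\hat v_i$, and then double $w_i$ if $|z_i|>w_i/2$.
5. Enlarge the pool.

Return one of the $P$ recorded points, chosen uniformly at random.

The stage aborts if $\|w\|_1>\Lambda^2$ or if the pool would exceed $m$ entries. The sparse variant also aborts if $\|c\|_1>\|x_{\rm in}\|_1+3\Lambda^3$, or if the total number of writes in Step 1 would exceed $\Lambda^{11}/\Delta$.

**Algorithm 2 (local solver at $c$).** Draw independent uniform sign vectors $\sigma^k,\tilde\sigma^k\in\{\pm1\}^{|S|}$ for $k=1,\dots,n$. In one batch, request the gradients at $c$, $c+sU\sigma^k$ and $c+sU\tilde\sigma^k$. Define
$$Z(b,\sigma)=\prod_j\Big(1+\frac{\sigma_jb_j}{s}\Big)\cdot\big(\nabla f(c+sU\sigma)-\nabla f(c)\big).$$
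Parametrize $a\in\mathcal A$ as $a=Ub+\rho\sum_i(\pi_i-\pi_{N+i})e_i$, where $\|b\|_2\le s$ and $\pi$ is a probability vector of length $2N$. Put
$$H(a)=\langle\nabla f(c),a\rangle+h(c+a),\qquad \omega=\frac{\|b\|_2^2}{2s^2}+\sum_i\pi_i\ln(2N\pi_i),\qquad \lambda=r^2\sqrt{n/\Lambda}.$$

1. For $k=1,\dots,n$, let $(b^k,\pi^k)$ minimize $\sum_{l<k}\langle\zeta^l,a\rangle+kH(a)+\lambda\omega$. Let $a^k$ be the corresponding move, and put $\zeta^k=Z(b^k,\sigma^k)$.
2. Put $G'=\nabla f(c)+\frac1n\sum_k\zeta^k$ and $G=\nabla f(c)+\frac1n\sum_kZ(b^k,\tilde\sigma^k)$.
3. Let $a^\dagger$ minimize $\langle G',a\rangle+h(c+a)$ on $\mathcal A$. By optimality, there is $q\in\partial h(c+a^\dagger)$ with $\langle G'+q,a^\dagger\rangle=-\Gamma(G'+q)$.
4. Return $p=c+\frac1n\sum_ka^k$, $g'=G'+q$ and $g=G+q$.

When $h=0$, we have $q=0$, and each minimization in Step 1 consists of a projection onto a ball and a softmax.

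**Implementation with masked reads.** First request $\nabla f(c)$. Write $-se_{i_j}$ for every $j$, and then write $+2se_{i_j}$ for every $j$. To read $c+sU\sigma$, omit the $j$th write of the second group exactly when $\sigma_j=-1$. After the $2n$ masked requests, restore $c$ and wait for the answers.

Algorithm 2 thus takes at most $3m+2n+1+T$ iterations, with window $m+2n$.

### 3.3 Theoretical analysis

**Theorem 1.** *Let $\Omega=\mathbb R^N$ and let Assumption 1 hold. For every $T\ge1$, there is a method with delay $T$ and window $\tilde O(\min\{T,K^{2/3}\})$ that stops after*
$$\tilde O\big(K+TK^{1/3}\big)$$
*iterations. Its output satisfies $f(x)-f^*\le\varepsilon$ with probability at least $2/3$.*

**Theorem 2.** *Let $\Omega$ be a known closed convex set and let Assumption 1 hold. For every $T\ge1$, there is a method with delay $T$ and window $\tilde O(T+N)$ that stops after*
$$\tilde O\big(K+(T+N)K^{1/3}\big)$$
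*iterations. With probability at least $2/3$, its output lies in $\Omega$ and has gap at most $\varepsilon$. Intermediate iterates and reads may lie outside $\Omega$.*

The two iteration bounds agree when $T\ge N$ or $K\ge N^{3/2}$.

**Corollary 1.** *Let $f$ be convex, differentiable and satisfy (1), and let $\Omega$ be as in Theorem 2. Suppose that the solution set $X^*$ is nonempty and*
$$f(x)-f^*\ge\tfrac{\mu_1}2\operatorname{dist}_1(x,X^*)^2\qquad\text{for all }x\in\Omega.$$
*Assume that $L$, $\mu_1>0$ and a bound $\Delta_0\ge f(x_0)-f^*$ are known. Put $\kappa=\max\{1,L/\mu_1\}$.*

*If $\Omega=\mathbb R^N$, gap $2^{-j}\Delta_0$ is reached with probability at least $2/3$ in $\tilde O\big((\kappa+T\kappa^{1/3})\,j\log(2j)\big)$ iterations, where $\tilde O$ hides powers of $\log(2N\kappa)$. For general $\Omega$, the same holds with $T+N$ in place of $T$.*

**Theorem 3.** *There are absolute constants $c_0,K_0>0$ with the following property. Let $K\ge K_0$ and $N\ge K+TK^{2/3}$. For every method with delay $T$ that makes at most $c_0(K+TK^{1/3})$ iterations, there is an unconstrained convex quadratic satisfying Assumption 1 on which its gap exceeds $\varepsilon$ with probability at least $1/2$.*

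*This remains true if the method may request any point that agrees with $x_0$ outside the coordinates it has written.*

All proofs are in the Appendix.

## 4 Application to Kernel Machines

Let $Q$ be a kernel matrix with $Q_{ii}\le1$, and let $y_i\in\{\pm1\}$ be labels. Kernel logistic regression with regularization $\gamma\in(0,1]$ minimizes
$$f(x)=\frac1N\sum_i\ln\big(1+\mathrm e^{-y_i(Qx)_i}\big)+\frac\gamma2x^\top Qx .$$
Here $L\le\frac14+\gamma$. The optimality condition in feature space gives a solution with $|x_i^*|\le1/(\gamma N)$, so we may take $R=1/\gamma$. Theorem 1 applies with $K=O(1/(\gamma^2\varepsilon))$, however correlated the data are.

The bias-free SVM dual studied in [1] is a box-constrained quadratic, so Theorem 2 applies to it. For quadratics, masks are unnecessary. Differences of gradients at consecutive iterates reveal the Hessian columns of the pool, and these determine every $\nabla f(c+sU\sigma)$.

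## 5 Conclusion

With masked reads, the worst-case iteration complexity of unconstrained convex minimization in high dimension is $K+TK^{1/3}$, up to logarithms. Two questions remain open here. We do not know whether the same bound holds for non-quadratic functions when the method cannot choose its masks. We also do not know whether the term $NK^{1/3}$ in Theorem 2 can be reduced to $N$ for boxes.

## A Appendix

We keep the normalization $x_0=0$, $L=R=1$. Constants in $O(\cdot)$ do not depend on $C_0$. The parameters satisfy
$$\theta^3\le\frac\Delta{\Lambda^6},\qquad s\sqrt m=\frac r2,\qquad \rho\le\frac r2,\qquad r\le\theta\Lambda^2,\qquad ms^2\le\frac\Delta{\Lambda^2}.\tag{2}$$
In particular, when $|S|\le m$ we have $\|a\|_1\le r$ for $a\in\mathcal A$, and $\Gamma(g)\le r\|g\|_\infty$.

**Definition 1.** For a uniform sign vector $\sigma$, let
$$F(x)=\mathbb Ef(x+sU\sigma),\qquad \Psi=F+h,\qquad \varphi^*=\varphi(x^*),\qquad \|g\|_w^2=\sum_iw_ig_i^2 .$$
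Also let
$$\psi(g)=\sup_y\{f(x^*)+\langle g,y-x^*\rangle-f(y)\},$$
$$D(z,w)=\sum_i\left[\int_{x_i^*}^{z_i}\frac{y-x_i^*}{\max\{w_i,|y|\}}\,dy+\frac{(w_i-8|x_i^*|)_+}{64}\right].$$

**Lemma 1.** *Put $B(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. Then*
$$\|\nabla f(y)-\nabla f(x)\|_\infty^2\le2B(y,x)\le\|y-x\|_1^2.\tag{3}$$
*For fixed indices $i_j$ and independent bounded variables $\xi_j$ of mean zero,*
$$0\le\mathbb Ef\Big(x+\sum_j\xi_je_{i_j}\Big)-f(x)\le\frac12\sum_j\mathbb E\xi_j^2.\tag{4}$$
*Both statements also hold for $F$.*

*Proof.* The point $x+d$ is a convex combination of points $x\pm\|d\|_1e_i$. Convexity and (1) give the second inequality in (3).

The function $B(\cdot,x)$ is nonnegative. By (1), a greedy step from $y$ decreases it by at least $\frac12\|\nabla f(y)-\nabla f(x)\|_\infty^2$. This gives the first inequality.

For (4), add the variables one at a time, using Jensen's inequality and (1). Finally, $F$ is convex and satisfies (1). □

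**Lemma 2 (local solver).** *Fix $c$ and a pool with $|S|\le m$. There are a vector $\bar g$ and a number $\delta\ge0$ such that $p,g',\bar g,\delta$ depend only on $\sigma^1,\dots,\sigma^n$, and*
$$\Psi(y)\ge\Psi(p)+\langle\bar g,y-c\rangle+\Gamma(g')-\delta\qquad\text{for all }y.\tag{5}$$
*Moreover, $\mathbb E[g\mid\sigma^1,\dots,\sigma^n]=\bar g$. With $\chi=\|g-\bar g\|_\infty+\|g'-\bar g\|_\infty$,*
$$\mathbb E\delta=O(\theta\Delta/\Lambda),\qquad \mathbb E\chi^2=O(\theta^2\Delta).\tag{6}$$

*Proof.* **Moments.** Fix $b$ with $\|b\|_2\le s$. Let $\sigma'$ have independent signs with means $u_j=b_j/s$, and put $G_b=\mathbb E\nabla f(c+sU\sigma')$. Then $\mathbb EZ(b,\sigma)=G_b-\nabla f(c)$. Also,
$$\prod_j(1+\sigma_ju_j)^2=\prod_j(1+u_j^2)\prod_j(1+\sigma_ju_j'),\qquad u_j'=\frac{2u_j}{1+u_j^2}.$$
The first product on the right is at most $\mathrm e$. The second is the density of independent signs with means $u_j'$, and $\|u'\|_1\le2\sqrt m$. Applying Lemma 1 under this density gives
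$$\mathbb E\|Z(b,\sigma)\|_\infty^2\le2\mathrm e\Big(\frac{s^2\|u'\|_1^2}2+\frac{ms^2}2\Big)\le4r^2.\tag{7}$$

Put $\bar g=\frac1n\sum_kG_{b^k}+q$. Then $g$ has the stated conditional mean, and both $g'-\bar g$ and $g-\bar g$ are averages of $n$ martingale differences.

For martingale differences $X_k\in\mathbb R^N$,
$$\mathbb E\Big\|\sum_kX_k\Big\|_\infty^2\le O(\ln 2N)\sum_k\mathbb E\|X_k\|_\infty^2 .$$
This standard bound follows by iterating $\|x+y\|_t^2\le\|x\|_t^2+\langle\nabla\|x\|_t^2,y\rangle+(t-1)\|y\|_t^2$ with $t=\max\{2,\ln N\}$. Hence $\mathbb E\chi^2=O(\Lambda r^2/n)=O(\theta^2\Delta)$.

**Biasing the signs acts like a translation.** We claim that, for $a=Ub+d\in\mathcal A$ and all $y$,
$$F(y)\ge F(c+a)+\langle G_b,y-c-a\rangle-\delta_0,\qquad \delta_0=2sr+\rho^2/2.\tag{8}$$

Couple $\sigma_j'$ to a uniform sign $\sigma_j$, independently over $j$, so that they differ with probability $|b_j|/(2s)$. Put $\xi_j=s(\sigma_j'-\sigma_j)-b_j$. Then $\mathbb E\xi_j=0$ and $\mathbb E|\xi_j|\le2|b_j|$.

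Let $Y=c+sU\sigma'$ and $Y^\circ=c+a+sU\sigma$, so that $Y+d=Y^\circ+U\xi$. Convexity and (3) give
$$\begin{aligned}
f(y+sU\sigma)&\ge f(Y)+\langle\nabla f(Y),y-c-a+d-U\xi\rangle\\
&\ge f(Y+d)-\rho^2/2+\langle\nabla f(Y),y-c-a-U\xi\rangle\\
&\ge f(Y^\circ)-\rho^2/2+\langle\nabla f(Y),y-c-a\rangle+\langle\nabla f(Y^\circ)-\nabla f(Y),U\xi\rangle .
\end{aligned}$$
Deleting the $j$th sign from $Y$ moves it by $s$ in $\ell_1$ and makes it independent of $\xi_j$. By (3), $|\mathbb E\,\xi_j\nabla_{i_j}f(Y)|\le2s|b_j|$. The same holds for $Y^\circ$. Taking expectations and using $4s\|b\|_1\le2sr$ proves (8).

**Regret.** The function $\omega$ takes values in $[0,\Lambda]$. By Pinsker's inequality, it is $1$-strongly convex for the norm $(\|b\|_2^2/s^2+\|\pi\|_1^2)^{1/2}$. The dual norm of the form $\langle\zeta,a\rangle$ is at most $r\|\zeta\|_\infty$.

Let $V_k$ be the minimum of $\sum_{l\le k}\langle\zeta^l,a\rangle+kH(a)+\lambda\omega$, so that $V_0=0$. The objective defining $a^k$ has minimum at least $V_{k-1}+H(a^k)$. Its strong convexity gives
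$$V_k\ge V_{k-1}+H(a^k)+\langle\zeta^k,a^k\rangle-\frac{r^2\|\zeta^k\|_\infty^2}{2\lambda}.$$
Sum over $k$, and bound $V_n$ by evaluating its objective at $a^\dagger$. This yields
$$\frac1n\sum_k\big[\langle G_{b^k},a^k\rangle+h(c+a^k)\big]\le\langle G',a^\dagger\rangle+h(c+a^\dagger)+\delta_1,\tag{9}$$
where
$$n\delta_1=\lambda\Lambda+\frac{r^2}{2\lambda}\sum_k\|\zeta^k\|_\infty^2+\Big|\sum_k\langle\zeta^k+\nabla f(c)-G_{b^k},a^k\rangle\Big| .$$
The last sum is a martingale whose increments have second moment $O(r^4)$. By (7), $\mathbb E\delta_1=O(r^2\sqrt{\Lambda/n})$.

Now average (8) over $a^1,\dots,a^n$, insert (9), and add the inequality
$$h(y)\ge h(c+a^\dagger)+\langle q,y-c-a^\dagger\rangle.$$
Since $\Psi$ is convex and $\langle g',a^\dagger\rangle=-\Gamma(g')$, we obtain (5) with $\delta=\delta_0+\delta_1$. Finally, (2) gives
$$sr\le r^2\sqrt{\Lambda/n}\le4\Lambda^2\theta^{5/2}\Delta^{1/2}\le\frac{4\theta\Delta}\Lambda,\qquad \rho^2\le\frac{16\theta\Delta}{\Lambda^4}.$$
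This proves (6). □

**Lemma 3 (weights).** *We have $D\ge0$ and $\|w\|_1\le64D+8$. Initially, $D\le\Lambda$. Step 4 of Algorithm 1 preserves $|z_i|\le w_i/2$, and the new value $D^+$ satisfies*
$$D^+-D\le-\langle v,z-x^*\rangle+\tfrac12\|v\|_w^2+(\|w\|_1+1)\big(\|v\|_\infty-\tfrac12\big)_+ .\tag{10}$$

*Proof.* Each integral in $D$ is nonnegative and nonincreasing in $w_i$. Together with $\|x^*\|_1\le1$, this gives the first two claims. Initially, the $i$th integral is at most $|x_i^*|(1+\ln N)$. Hence $D\le2+\ln N\le\Lambda$.

The new value $z_i^+$ lies in $[-w_i,w_i]$, so doubling restores the invariant. Before doubling, the $i$th integral changes by exactly
$$-\hat v_i(z_i-x_i^*)+\tfrac12w_i\hat v_i^2 .$$
We have $|\hat v_i|\le|v_i|$, $\|v-\hat v\|_\infty=(\|v\|_\infty-\frac12)_+$ and $\|z-x^*\|_1\le\|w\|_1+1$. Summing gives (10), provided that doubling does not increase $D$.

If $|x_i^*|>w_i/4$, the second term of the $i$th summand stays zero, and the integral does not increase.

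Otherwise, the integral equals $(z_i^+-x_i^*)^2/(2w_i)$, and doubling halves it. Since $|z_i^+-x_i^*|\ge w_i/4$, it falls by at least $w_i/64$. The second term rises by at most $w_i/64$. □

**Lemma 4 (sampling).** *In a stage of the sparse variant, the following holds with probability $1-O(1/\Lambda)$. At the start of every round, every vector $g$ with $\|g\|_\infty\le2^\Lambda$ satisfies*
$$\nu\|g\|_w^2\le96\|g_S\|_2^2+432\Lambda^2\psi(g)+\Delta .\tag{11}$$

*Proof.* Consider the scales $\gamma=2^j$ for integers $|j|\le\Lambda$. For $k\ge1$, let $\mathcal I_{\gamma,k}$ consist of the sets
$$I=\{i:\ |\nabla_if(y)|>2\gamma\},$$
where $y-x^*$ is a sum of $k$ vectors of the form $\pm\gamma e_i$. This family does not depend on the run, and it has at most $(2N)^k$ members.

Fix $I$. Write $w(I)=\sum_{i\in I}w_i$, and let $S(I)$ count the pool entries in $I$. Each increase in $w$ is determined before the corresponding Poisson variables are drawn. Therefore
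$$\exp\big((1-\mathrm e^{-1})\nu w(I)-S(I)\big)$$
is a nonnegative martingale of mean one. By Ville's maximal inequality, with probability at least $1-\mathrm e^{-k\Lambda}$ we have at all times
$$\nu w(I)\le2S(I)+2k\Lambda.\tag{12}$$
A union bound makes (12) hold for all $\gamma$, $k$ and $I\in\mathcal I_{\gamma,k}$, except with probability
$$(2\Lambda+1)\sum_{k\ge1}(2N\mathrm e^{-\Lambda})^k=O(1/\Lambda).$$

Now fix a scale $\gamma$ and any $g$ with $\psi(g)<\infty$. Run greedy descent on $f(y)-\langle g,y\rangle$ from $y=x^*$, with steps of length $\gamma$, while $\|\nabla f(y)-g\|_\infty>\gamma$.

Each step gains at least $\gamma^2/2$, and the total possible gain is $\psi(g)$. The descent therefore stops after $k\le2\psi(g)/\gamma^2$ steps. The set $I$ at its endpoint satisfies
$$\{i:|g_i|>3\gamma\}\subseteq I\subseteq\{i:|g_i|>\gamma\}.$$
If $k=0$, then $I$ is empty because $\nabla f(x^*)=0$. Otherwise (12) applies. In both cases,
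$$\nu\,w(\{i:|g_i|>3\gamma\})\le2\,\#\{j:|g_{i_j}|>\gamma\}+\frac{4\Lambda\psi(g)}{\gamma^2}.\tag{13}$$

For $|u|\le2^\Lambda$,
$$u^2\le9\cdot4^{-\Lambda}+\sum_\gamma36\gamma^2\,\mathbf 1[|u|>3\gamma],\qquad \sum_\gamma\gamma^2\,\mathbf 1[|u|>\gamma]\le\tfrac43u^2 .$$
Multiply (13) by $36\gamma^2$ and sum over the scales, of which there are at most $3\Lambda$. This gives (11), because $9\nu\|w\|_14^{-\Lambda}\le9m4^{-\Lambda}\le\Delta$ for large $C_0$. □

**Lemma 5 (one stage).** *Suppose $\varphi(x_{\rm in})-\varphi^*\le\Delta$. In the sparse variant, suppose also that $\|x_{\rm in}\|_1\le4\Lambda^4$.*

*With probability $1-O(1/\Lambda)$, Algorithm 1 does not abort and returns a point of gap at most $\Delta/2$. In the sparse variant, any returned point has $\ell_1$ norm at most $\|x_{\rm in}\|_1+4\Lambda^3$.*

*Proof.* Stop the run when it aborts. In the sparse variant, for the analysis only, also stop it at the start of any round in which (11) fails. We track the potential
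$$\Phi=\Psi(x)-\varphi^*+\frac\Delta\Lambda D(z,w)\ge0 .$$
If the pool overflows, we evaluate the final $\Phi$ with the pool held before that enlargement.

Before any pool entry is drawn, $\Phi\le2\Delta$. By (4), all enlargements together increase $\Phi$ by at most $ms^2/2\le\Delta$. It remains to examine Step 1 and Steps 2–4.

**Rounding.** This part concerns only the sparse variant. After a round with base point $c$, the next unrounded point is
$$c^\circ=(1-\alpha\theta)c+\alpha\theta z+\alpha(1-\theta)(p-c)+\theta(z^+-z).$$
Here $\|z\|_1$ and $\|z^+-z\|_1$ are at most $\Lambda^2/2$, and $\|p-c\|_1\le r\le\theta\Lambda^2$. Hence
$$\|c^\circ-c\|_1\le\theta(\|c\|_1+2\Lambda^2),\qquad \|c^\circ\|_1\le\|c\|_1+2\theta\Lambda^2.\tag{14}$$
In the first round, the previous base point is $0$ and $c^\circ=(1-\theta)x_{\rm in}$. Before an abort, $\|c\|_1\le5\Lambda^4$. The distances $\|c^\circ-c\|_1$ therefore sum to $O(\Lambda^5)$ over the stage.

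Let $c^+=\operatorname{Round}(c^\circ)$. Both $c_i$ and $0$ are multiples of $\eta$. Conditionally on the past, it follows that
$$\operatorname{Var}c_i^+\le\eta|c_i^\circ-c_i|,\qquad \Pr(c_i^+\ne c_i)\le\frac{|c_i^\circ-c_i|}\eta,\qquad \mathbb E|c_i^+|=|c_i^\circ| .$$
These bounds have three consequences.

- By (4), all roundings together increase $\Phi$ by $O(\eta\Lambda^5)=O(\Delta)$ in expectation.
- The expected number of writes in Step 1 is $O(\Lambda^{10}/\Delta)$. The write limit is thus exceeded with probability $O(1/\Lambda)$.
- By (14), $\|c\|_1$ is at most $\|x_{\rm in}\|_1+2\Lambda^3$ plus a martingale of total variance $O(\Delta)$. By Kolmogorov's inequality, the norm limit is exceeded with probability $O(\Lambda^{-6})$.

Every recorded point equals $(c-\theta z)/(1-\theta)$. Since $\theta\le\Lambda^{-2}$, its norm is at most $\|c\|_1+O(\Lambda^2)$. This proves the norm claim.

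**Progress in Steps 2–4.** Condition on the state before Step 2. Write $\Gamma'=\Gamma(g')$ and $\mathrm{gap}=\Psi(x)-\varphi^*$. Let $\beta\ge0$ be the slack in (5) at $y=x^*$.

Combine (5) at $y=x$ and $y=x^*$ with weights $1-\theta$ and $\theta$. Use $c=(1-\theta)x+\theta z$, the bound $\Psi(x^*)\le\varphi^*+ms^2/2$, and convexity. This gives
$$\Psi(x^+)-\Psi(x)\le\alpha\big[-\theta\,\mathrm{gap}-\Gamma'-\theta\beta+\theta\langle\bar g,z-x^*\rangle\big]+\delta+\frac{\theta\Delta}{\Lambda^2}.\tag{15}$$
By (10),
$$\frac\Delta\Lambda(D^+-D)\le-\alpha\theta\langle g,z-x^*\rangle+\underbrace{\frac{\alpha^2\theta^2\Lambda}{2\Delta}\|g\|_w^2}_{T_1}+\underbrace{2\Delta\Lambda\big(\|v\|_\infty-\tfrac12\big)_+}_{T_2}.\tag{16}$$
Put $\vartheta=\theta^2\Lambda^3\chi^2/\Delta$. By (6) and (2), $\mathbb E\vartheta=O(\theta^4\Lambda^3)=O(\theta\Delta/\Lambda)$.

We first bound $T_2$. Since $\alpha\Gamma'\le\theta\Delta$,
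$$\frac{\alpha\theta\Lambda}{\Delta}\|g'\|_\infty\le\frac{\theta^2\Lambda}{\rho}=\frac14 .$$
Thus $\|v\|_\infty\le\frac14+\theta\Lambda\chi/\Delta$. The inequality $(u-\frac14)_+\le u^2$ now gives $T_2\le2\vartheta$.

We next bound $T_1$. In the sparse variant, (5) can be rewritten as
$$F(y)\ge F(x^*)-\beta+\langle\bar g,y-x^*\rangle .$$
Since $f\le F\le f+ms^2/2$, this implies $\psi(\bar g)\le\beta+\Delta$. So the slack in (5) controls the error term in the sampling lemma.

The vector $\bar g$ is an average of gradients at points $c+sU\sigma$. By (3), $\|\bar g\|_\infty\le\|c\|_1+ms+1\le2^\Lambda$. Therefore (11) gives
$$\nu\|\bar g\|_w^2=O\big(\|\bar g_S\|_2^2+\Lambda^2(\beta+\Delta)\big).$$
This bound also holds in the dense variant, where $\nu\|\bar g\|_w^2=\|\bar g_S\|_2^2$.

We have $\|g\|_w^2\le2\|\bar g\|_w^2+2\Lambda^2\chi^2$ and $\|\bar g_S\|_2^2\le2\Gamma'^2/s^2+2m\chi^2$. Using $\nu s^2=\Lambda^2\theta^3$ and $m=\Lambda^2\nu$, we obtain
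$$\|g\|_w^2=O\Big(\frac{\Gamma'^2}{\Lambda^2\theta^3}+\frac{\Lambda^2(\beta+\Delta)}\nu+\Lambda^2\chi^2\Big).$$
Since $\alpha\Gamma'\le\theta\Delta$ and $\nu\ge\Lambda^5\theta/\Delta$,
$$T_1=O\Big(\frac{\alpha\Gamma'}\Lambda+\frac{\alpha\theta(\beta+\Delta)}{\Lambda^2}+\vartheta\Big).\tag{17}$$

Add (15) and (16). The inner products cancel in expectation, because $\alpha$ depends only on $\sigma^1,\dots,\sigma^n$. For large $C_0$, the negative terms in (15) absorb the terms in (17) that contain $\Gamma'$ and $\beta$. Hence
$$\mathbb E[\Phi^+-\Phi]\le-\mathbb E\big[\alpha(\theta\,\mathrm{gap}+\Gamma'/2)\big]+O(\theta\Delta/\Lambda).$$
By the definition of $\alpha$,
$$\alpha(\theta\,\mathrm{gap}+\Gamma'/2)=\theta\,\frac{\theta\Delta\cdot\mathrm{gap}+\Gamma'\cdot\Delta/2}{\theta\Delta+\Gamma'}\ge\theta\min\{\mathrm{gap},\Delta/2\}.$$

**Summation.** There are at most $P\le2\Lambda/\theta$ rounds. Summing over those in which Step 2 is executed gives
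$$\mathbb E\Phi_{\rm end}+\theta\,\mathbb E\sum_t\min\{\mathrm{gap}_t,\Delta/2\}=O(\Delta).\tag{18}$$

By Lemma 3, $\mathbb E\|w_{\rm end}\|_1=O(\Lambda)$. The expected number of pool entries drawn is therefore $O(\nu\Lambda)$. By Markov's inequality, the limits on $\|w\|_1$ and $|S|$ are exceeded with probability $O(1/\Lambda)$. Together with the rounding bounds and Lemma 4, this shows that the run is stopped early with probability $O(1/\Lambda)$.

By (18), the probability that the run finishes and the selected point has $\mathrm{gap}_t>\Delta/2$ is $O(1/(\theta P))=O(1/\Lambda)$. Since $\varphi\le\Psi$, the lemma follows. □

### Proof to Theorem 1

Since $\nabla f(x^*)=0$, inequality (3) gives $f(0)-f^*\le1/2$. Starting from $0$, run the sparse variant with $\Delta=2^{-1},\dots,2^{-J}$, where $J=\lceil\log_2(50K)\rceil$.

We have $J=O(\Lambda/C_0)$. In particular $J\le\Lambda$, so all returned points have norm at most $4\Lambda^4$. By Lemma 5, some stage fails with probability $O(J/\Lambda)$. This is at most $1/10$ for large $C_0$.

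Suppose that all stages succeed. Round the last returned point, using the last value of $\eta$. By (4), the expected gap is at most
$$\Delta/2+2\eta\Lambda^4\le\Delta\le\varepsilon/50.$$
The expected number of nonzero coordinates is at most $4\Lambda^4/\eta$. By Markov's inequality, with probability at least $24/25$ the gap is at most $\varepsilon$ and the support has size at most $200\Lambda^4/\eta=\tilde O(K)$.

If the support meets this bound, write the rounded point into the shared iterate. Otherwise stop. The overall success probability exceeds $2/3$.

It remains to count iterations. Apart from resets, a stage takes at most
$$P(3m+2n+1+T)+\frac{\Lambda^{11}}\Delta=O\Big(\frac{\Lambda^{11}}\Delta+\frac{\Lambda^3T}{\Delta^{1/3}}\Big)$$
iterations. Resets cost no more than the writes that they undo. Summing over the stages gives $\tilde O(K+TK^{1/3})$. The window is at most $m+2n=O(\Lambda^5\min\{T,K^{2/3}\})$. □

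### Proof to Theorem 2

Let $\Omega'=\Omega\cap\{x:\|x\|_1\le1\}$, and put
$$h(x)=(\|\nabla f(0)\|_\infty+1)\operatorname{dist}_1(x,\Omega').$$
Let $x'$ be an $\ell_1$-nearest point of $\Omega'$ to $x$. By convexity and (3),
$$f(x')\le f(x)+\langle\nabla f(x'),x'-x\rangle\le\varphi(x).\tag{19}$$
Thus $x^*$ minimizes $\varphi$, and $\varphi^*=f^*$.

Start from a point $y$ that minimizes $\langle\nabla f(0),\cdot\rangle$ on $\Omega'$. By (3),
$$f(y)\le f(0)+\langle\nabla f(0),x^*\rangle+\tfrac12\le f^*+\tfrac12 .$$
Run the same $J$ stages with the dense variant, using $T+N$ in place of $T$ in the parameters. By Lemma 5, they all succeed with probability at least $9/10$.

Project the last point onto $\Omega'$ in the $\ell_1$ norm, and write it with at most $N$ updates. By (19), the output has gap at most $\varepsilon$.

Step 1 takes at most $N$ writes per round, and $m\le\Lambda^2(n+N)$. A stage therefore costs
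$$\tilde O\big(P(n+N+T)\big)=\tilde O\big(\Delta^{-1}+(T+N)\Delta^{-1/3}\big)$$
iterations, with window $\tilde O(T+N)$. Summing over the stages completes the proof. □

### Proof to Corollary 1

A feasible point of gap at most $\Delta$ lies within $\ell_1$ distance $R=\sqrt{2\kappa\Delta/L}$ of a solution. Apply Theorem 1 or 2 from that point with $\varepsilon=\Delta/2$, so that $K=4\kappa$.

Make $\lceil\log_3(3j)\rceil$ independent runs. After each run, request the function value and undo the writes. Then restore the best feasible output, or keep the starting point if there is none. This halves the gap bound except with probability $1/(3j)$. Repeat $j$ times and take a union bound. □

### Proof to Theorem 3

It suffices to prove the bounds $\Omega(K)$ and $\Omega(TK^{1/3})$ separately.

**The first bound.** Let $M=\lfloor K/8\rfloor$ and $f(x)=\frac12\sum_{i\le M}(x_i-1/M)^2$. Assumption 1 holds. After at most $M/2$ writes, the gap is at least $1/(4M)>\varepsilon$.

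**The second bound.** We hide Nesterov's chain [21] among the coordinates. Let $M=2l+1$ be the largest odd integer with $2M^3<K$. Choose distinct coordinates $\pi_1,\dots,\pi_M$ uniformly at random. With $a=2/M$, put
$$f(x)=\frac14\Big[(x_{\pi_1}-a)^2+\sum_{j<M}(x_{\pi_j}-x_{\pi_{j+1}})^2+x_{\pi_M}^2\Big].$$
This function satisfies (1) with $L=1$. It has a minimizer of $\ell_1$ norm one, given by $x^*_{\pi_j}=a(1-j/(M+1))$ and zero elsewhere. Its minimum is $a^2/(8(l+1))$.

If $x_{\pi_{l+1}}=0$, the Cauchy–Schwarz inequality gives $f(x)\ge a^2/(4(l+1))$. The gap is then at least $1/(2M^3)>\varepsilon$.

Fix the method's random bits, and divide its first $lT$ iterations into $l$ periods of length $T$. Choices in a period depend only on answers to requests from earlier periods. Consider a simulated run in which requests made in period $u$ are answered using
$$f_u(x)=\frac14\Big[(x_{\pi_1}-a)^2+\sum_{j\le u}(x_{\pi_j}-x_{\pi_{j+1}})^2\Big].$$

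In this run, the writes in period $u$ are determined by $\pi_1,\dots,\pi_u$. Each of them hits $\{\pi_j:j>u\}$ with probability at most $M/(N-M)$. Since $N-M\ge TM^2$, the probability of any such hit is at most
$$\frac{lTM}{N-M}\le\frac12.$$

If there is no hit, every point requested in period $u$ vanishes on $\{\pi_j:j>u\}$. At such points, $f$ and $f_u$ have the same value and gradient. The real and simulated runs then coincide, and $\pi_{l+1}$ is not written in the first $lT$ iterations.

Averaging over the random bits shows that some fixed choice of $\pi$ makes the method fail with probability at least $1/2$. Since $lT=\Omega(TK^{1/3})$, the theorem follows. □
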